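# Suboptimal moving horizon estimation with an unstable auxiliary observer: the Lyapunov dimension bounds the cost of robust stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that stability of the auxiliary observer in suboptimal moving horizon estimation (MHE) can be replaced by a finite amount of computation. We consider exponentially detectable Lipschitz systems with additive disturbances on a compact state space, together with a uniformly $C^1$ observer that may be unstable and may be just a copy of the model. Let $\kappa$ be a condition number of the estimation problem and $M$ the horizon. If $d$ exceeds the Lyapunov dimension of the observer at the desired decay rate, then $O(M\kappa^d)$ model evaluations per sample make MHE robustly globally exponentially stable with gain $O(\kappa)$. The state dimension enters the constants only through the size of a fixed cover of the state space. Conversely, for given dynamics and in the worst case over time-varying black-box sensors, no estimator with gain polynomial in $\kappa$ can achieve an exponent below the dimension of an invariant measure. There are systems for which the two exponents agree: for every positive integer value at every rate, and for every other value above one as the rate tends to one.

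## I. Introduction

Moving horizon estimation reconstructs the state of a nonlinear system by fitting a trajectory to recent measurements. Detectability is enough to make it robustly stable [3], [4], [5], provided that a nonconvex program is solved globally at every sample. Suboptimal schemes avoid this requirement by starting from an auxiliary observer that is already robustly stable [1], [2]. The guarantees thus rest either on a global optimum or on a prior solution of the estimation problem. We ask how much computation is needed when the available observer is not stable.

*Related Work.* Observers were built into the MHE constraints in [6], [7]. Schiller, Wu, and Müller [1] showed that a Lyapunov function of the observer then certifies suboptimal MHE for any number of solver iterations. Their bounds approach those of the observer for long horizons, and they point out that the existence of such an observer is their key restriction. The scheme in [2] restarts a stable observer from past estimates to obtain a candidate solution. Guarantees for a limited number of Newton or gradient steps are local or need convexity [8], [9], [10]. The analysis in [4] tolerates a constant suboptimality factor, but does not provide a method for attaining it.

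Banks of observers are used to estimate parameters up to a margin [11] and to improve a given stable observer [12]. In data assimilation, the effort is often found to depend on the unstable directions of the dynamics rather than on the state dimension [13]; see [14] for an analysis of hyperbolic systems. Covering arguments also determine bit rates for estimation when an encoder has access to the state [15], [16].

*Contribution.* We replace contraction of distances by contraction of $d$-dimensional volumes. The infimum of the possible $d$ is the Lyapunov dimension of the observer [17], [18].

1. On a compact state space, such an observer generates short lists of states, one of which is accurate (Theorem 2). Minimizing the usual MHE cost over these lists gives a candidate solution, and every solver that does not increase its cost yields a robustly stable estimator (Theorem 1). The number of model evaluations per sample is $O(M\kappa^d)$ (Corollary 1).
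2. Any decay rate slower than the detectability rate can be assigned, including rates faster than that of a stable observer. The exponent $d$ depends on this rate.
3. Under a stronger global inequality on the observer, compactness and smoothness can be dropped, and all constants are independent of the state dimension (Proposition 1).
4. For fixed dynamics and worst-case black-box sensors, the optimal exponent lies between the dimension of any invariant measure and the Lyapunov dimension (Theorem 3, Corollary 2). Section VI gives cases of equality.

We borrow four techniques. The covering of ellipsoids is due to Douady and Oesterlé [18]; see [19], [20] for its use on attractors and [21] for volume contraction in control. Restarting the observer is from [2]. Dynamic programming over finite sets of states appears in [22]. Hiding a bump from an oracle is classical [23]. The main new step is a covering that is computed on line, at a prescribed time, under disturbances of unknown size and with nonuniform contraction rates.

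*Notation.* We write $\|\cdot\|$ for the Euclidean and the induced norm, $B(x,r)$ for the closed ball, and $\mathbb I_{[a,b]}$ for the integers in $[a,b]$. The singular values of $A\in\mathbb R^{n\times n}$ are $\alpha_1(A)\ge\dots\ge\alpha_n(A)$, and $\alpha_i(A)=0$ for $i>n$. For $d>0$ and $k=\lfloor d\rfloor$, let
$$\omega_d(A)=\alpha_1(A)\cdots\alpha_k(A)\,\alpha_{k+1}(A)^{d-k},$$
with $0^0=1$. This measures the expansion of $d$-dimensional volumes by $A$.

## II. Setup and Preliminaries

The system is
$$x_{t+1}=f_t(x_t)+w_t,\qquad y_t=h_t(x_t)+v_t,\qquad t\ge0, \tag{1}$$
with states in a known closed set $\mathbb X\subseteq\mathbb R^n$. Known inputs are absorbed into the time dependence. The disturbances are arbitrary, subject only to $x_t\in\mathbb X$. We fix a nearest-point map $\Pi$ onto $\mathbb X$. It satisfies $\|\Pi(z)-x\|\le2\|z-x\|$ for all $x\in\mathbb X$.

**Assumption 1 (Exponential detectability).** The maps $f_t,h_t$ are Lipschitz on $\mathbb X$ with constants $L_f\geq0$ and $L_h>0$. There are $C,\gamma_w\ge1$, $\gamma_y\ge0$, and $\lambda\in(0,1)$ such that any two trajectories satisfy, for all $0\le s\le t$,
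$$\begin{aligned}\|x_t-\tilde x_t\|^2\le{}&C^2\lambda^{2(t-s)}\|x_s-\tilde x_s\|^2\\&+\sum_{j=s}^{t-1}\lambda^{2(t-1-j)}\big(\gamma_w^2\|w_j-\tilde w_j\|^2+\gamma_y^2\|h_j(x_j)-h_j(\tilde x_j)\|^2\big).\end{aligned}\tag{2}$$

Inequality (2) is exponential incremental input/output-to-state stability, as used in [3], [10]. We fix a target rate $\rho\in(\lambda,1)$ and define the *condition number*
$$\kappa=C+\frac{\gamma_w(1+L_f)+\gamma_yL_h}{\sqrt{\rho^2-\lambda^2}}. \tag{3}$$
It does not change when the output is rescaled.

An *auxiliary observer* is a recursion $z_{t+1}=g_t(z_t,y_t)$ on $\mathbb R^n$ such that, for some $L_v\ge0$,
$$\|g_t(x,h_t(x)+v)-f_t(x)\|\le L_v\|v\|\qquad\text{for all }x\in\mathbb X\text{ and all }t,v.$$
No stability is required. In particular, the model copy $g_t(z,y)=f_t(z)$ is allowed. With $\delta_t=\|w_t\|+(L_v+1/L_h)\|v_t\|$, every trajectory satisfies
$$\|x_{t+1}-g_t(x_t,y_t)\|\le\delta_t,\qquad\|w_t\|\le\delta_t,\qquad\|v_t\|\le L_h\delta_t. \tag{4}$$

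Let $\hat x_0\in\mathbb X$ be the initial guess and $e_t=\|x_t-\hat x_t\|$. We treat the initial error as a disturbance at time $-1$. For $t<0$, set $x_t=\hat x_t=\hat x_0$ and $g_t\equiv\hat x_0$. Set $\delta_{-1}=e_0$ and $\delta_t=0$ for $t<-1$. The first inequality in (4) then holds for all integers $t$. Define $D_t=\max_{j<t}\rho^{t-1-j}\delta_j$, so that
$$D_i\le\rho^{i-t}D_t,\qquad\delta_i\le\rho^{i+1-t}D_t\qquad(i<t). \tag{5}$$

**Definition 1 (RGES).** An estimator is robustly globally exponentially stable (RGES) with rate $\rho$ and gain $K$ if, for all initial guesses, trajectories, and $t\ge0$,
$$e_t\le KD_t=K\max\Big\{\rho^te_0,\ \max_{j\in\mathbb I_{[0,t-1]}}\rho^{t-1-j}\delta_j\Big\}.$$

This implies RGES in the sense of [1, Def. 1].

**Assumption 2 (Regularity).** The set $\mathbb X$ is compact. The Jacobian $\partial_zg_t(z,y)$ exists on $\mathbb R^n$, is bounded in norm by $L_g$, and is uniformly continuous in $z$, uniformly in $(t,y)$.

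Along a trajectory, write
$$\Phi_{t,m}=\partial_zg_{t+m-1}(x_{t+m-1},y_{t+m-1})\cdots\partial_zg_t(x_t,y_t).$$

**Definition 2 (Lyapunov dimension).** The Lyapunov dimension $d_g(\rho)$ of the observer at rate $\rho$ is the infimum of all $d>0$ for which there are $c_0,\nu>0$ and $\mu\in(0,1)$ with
$$\omega_d(\Phi_{t,m})\le c_0(\mu\rho^d)^m \tag{6}$$
for all $t\ge0$, $m\ge1$, and all trajectories with $\delta_t,\dots,\delta_{t+m-1}\le\nu$.

We always have $d_g(\rho)\le n$. Since $\omega_d^{1/d}$ is nonincreasing in $d$, a bound of the form (6) holds for every $d>d_g(\rho)$. The threshold $\nu$ restricts only the trajectories on which (6) has to be checked. Our stability results hold for disturbances of any size.

**Remark 1 (Verification).** The function $\omega_d$ is submultiplicative [20], so the pointwise bound $\omega_d(\partial_zg_t)\le\mu\rho^d$ on $\mathbb X$ implies (6). An observer that contracts distances faster than $\rho$ has $d_g(\rho)=0$.

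More generally, suppose $\omega_i(\Phi_{t,m})\le c_0(\sigma_1\cdots\sigma_i)^m$ for $i\in\mathbb I_{[1,n]}$, where $\sigma_1\ge\dots\ge\sigma_n>0$. Let $k$ be the largest integer with $\sigma_1\cdots\sigma_k\ge\rho^k$, and assume $k<n$. The identity $\omega_d=\omega_k^{k+1-d}\omega_{k+1}^{d-k}$ on $[k,k+1]$, with $\omega_0=1$, gives the Kaplan–Yorke expression
$$d_g(\rho)\le k+\frac{\sum_{i\le k}\log(\sigma_i/\rho)}{\log(\rho/\sigma_{k+1})}.$$

## III. Suboptimal Moving Horizon Estimation

We choose the horizon
$$M=\big\lceil\log(8C)/\log(\rho/\lambda)\big\rceil. \tag{7}$$
At time $t\ge1$, let $s=\max\{0,t-M\}$. For $\xi=(\xi_s,\dots,\xi_t)\in\mathbb X^{t-s+1}$, the cost is the discounted least squares objective
$$\begin{aligned}J_t(\xi)={}&C^2\lambda^{2(t-s)}\|\xi_s-\hat x_s\|^2\\&+\sum_{j=s}^{t-1}\lambda^{2(t-1-j)}\big(\gamma_w^2\|\xi_{j+1}-f_j(\xi_j)\|^2+\gamma_y^2\|y_j-h_j(\xi_j)\|^2\big).\end{aligned}\tag{8}$$

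An unstable observer cannot supply a single accurate state. We will use it to supply a list that contains one. In what follows, an *evaluation* is one call of $f_t$, $h_t$, $g_t$, or $\partial_zg_t$ at one point.

**Definition 3 (List generator).** A list generator with exponent $d\geq0$ and constants $c_1,c_2\ge1$ takes a time $j\ge0$, numbers $K\ge2$ and $q>0$, and the estimates and outputs before time $j$. It returns a nonempty set $Z_j(q)\subseteq\mathbb X$ with two properties.

1. The size of $Z_j(q)$ and the number of evaluations used are each at most $c_1K^d\log_2K$.
2. The set $Z_j(q)$ contains a point within $c_2q$ of $x_j$ whenever
$$e_i\le Kq\rho^{i-j}\quad\text{and}\quad\delta_i\le q\rho^{i+1-j}\qquad\text{for all }i<j. \tag{9}$$

Thus a list generator turns past estimates that are $K$ times worse than the disturbance level into a list that is accurate at the disturbance level. Given such a generator, we set
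$$K=8c_2\kappa,\qquad I=\lceil3\log_2K\rceil. \tag{10}$$

The disturbance level is unknown, so the *candidate solution* $\tilde\xi$ at time $t$ is computed from several guesses.

1. Form $\xi^{\rm b}=(\hat x_s,\dots,\hat x_{t-1},\Pi(f_{t-1}(\hat x_{t-1})))$ and $q_0=\sqrt{J_t(\xi^{\rm b})}$. If $q_0=0$, return $\xi^{\rm b}$.
2. For each $i\in\mathbb I_{[0,I]}$, set $q_i=2^{-i}q_0$ and minimize $J_t$ over the finite set $\prod_{j=s}^tZ_j(q_i\rho^{j-t})$.
3. Return a sequence of least cost among $\xi^{\rm b}$ and these minimizers.

The terms of (8) couple only consecutive states. Step 2 is therefore a shortest path problem. Dynamic programming solves it with one evaluation of $f_j$ and one of $h_j$ per list point.

**Definition 4 (Suboptimal estimator).** At each time $t\ge1$, the estimator selects any $\hat\xi\in\mathbb X^{t-s+1}$ with $J_t(\hat\xi)\le J_t(\tilde\xi)$ and sets $\hat x_t=\hat\xi_t$.

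As in [1], [2], this admits any solver and any number of iterations, including zero.

## IV. Robust Stability from Volume Contraction

We begin with three bounds on the cost. Let $\mathbf x=(x_s,\dots,x_t)$ be the true state sequence.

**Lemma 1.** Let Assumption 1 hold and let $\xi\in\mathbb X^{t-s+1}$. Then
$$\|\xi_t-x_t\|\le\sqrt{J_t(\xi)}+\sqrt{J_t(\mathbf x)}, \tag{11}$$
$$\sqrt{J_t(\mathbf x)}\le C\lambda^{t-s}e_s+(\kappa-C)D_t. \tag{12}$$
If $\|\xi_j-x_j\|\le q\rho^{j-t}$ for all $j\in\mathbb I_{[s,t]}$, then also
$$\sqrt{J_t(\xi)}\le\sqrt{J_t(\mathbf x)}+\kappa q. \tag{13}$$

*Proof.* Write $J_t(\xi)=\|F(\xi)\|^2$, where $F$ stacks the weighted residuals in (8). Every sequence in $\mathbb X$ is a trajectory for suitable disturbances. Hence (2) states that $\|\xi_t-x_t\|\le\|F(\xi)-F(\mathbf x)\|$, which gives (11).

Let $\gamma=\gamma_w(1+L_f)+\gamma_yL_h$. By (4) and (5), stage $j$ of $F(\mathbf x)$ has norm at most $\gamma(\lambda/\rho)^{t-1-j}D_t$. Together, the stages have norm at most $\gamma\rho D_t/\sqrt{\rho^2-\lambda^2}\le(\kappa-C)D_t$. Adding the prior term gives (12).

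Under the last hypothesis, the prior component of $F(\xi)-F(\mathbf x)$ has norm at most $Cq$. Stage $j$ has norm at most $\gamma q\rho^{-1}(\lambda/\rho)^{t-1-j}$. Thus $\|F(\xi)-F(\mathbf x)\|\le\kappa q$, which gives (13). ∎

**Theorem 1.** Let Assumption 1 hold, and let a list generator with exponent $d$ and constants $c_1,c_2$ be given. Then the estimator of Definition 4 is RGES with rate $\rho$ and gain $K=8c_2\kappa$. Each candidate solution takes at most $25c_1MK^d(\log_2K)^2$ evaluations.

*Proof.* We show $e_t\le KD_t$ by induction. It holds for $t\le0$. Let $t\ge1$ and assume it for all earlier times.

If $s=0$, then $C\lambda^te_0\le CD_t$. If $s>0$, then (5) and (7) give $C\lambda^Me_s\le C(\lambda/\rho)^MKD_t\le KD_t/8$. In both cases, (12) and $\kappa\le K/8$ yield
$$\sqrt{J_t(\mathbf x)}\le KD_t/4. \tag{14}$$

Next we bound $q_0$. For $j<t$, we have $\|\xi_j^{\rm b}-x_j\|\le KD_t\rho^{j-t}$. Since $\kappa\ge(1+L_f)/\rho$, the last entry satisfies
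$$\|\xi^{\rm b}_t-x_t\|\le2(L_fKD_t/\rho+D_t)\le2\kappa KD_t.$$
By (13) and (14), it follows that
$$q_0\le KD_t/4+2\kappa^2KD_t\le K^3D_t. \tag{15}$$

We claim that $\sqrt{J_t(\tilde\xi)}\le KD_t/2$. This is clear if $q_0\le D_t$. Otherwise, (10) and (15) give $q_I\le D_t<q_0$, so some $q_i$ lies in $[D_t,2D_t]$. By (5) and the induction hypothesis, condition (9) holds at each $j\in\mathbb I_{[s,t]}$ with $q=q_i\rho^{j-t}$. The corresponding product of lists therefore contains a sequence $\xi$ with $\|\xi_j-x_j\|\le2c_2D_t\rho^{j-t}$ for all $j$. By (13) and (14),
$$\sqrt{J_t(\tilde\xi)}\le\sqrt{J_t(\xi)}\le KD_t/4+2c_2\kappa D_t=KD_t/2.$$
This proves the claim. Now (11), (14), and Definition 4 give $e_t\le3KD_t/4$, which completes the induction.

Finally, there are at most $(I+1)(M+1)\le8M\log_2K$ lists. Each takes at most $3c_1K^d\log_2K$ evaluations, including those of $f_j$ and $h_j$. Step 1 takes at most $2M+1$ more. ∎

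It remains to construct list generators. Volume contraction makes a ball split into smaller balls such that the sum of the $d$-th powers of the radii decreases. However, the radii shrink at different speeds on different branches, while we need a prescribed accuracy at a prescribed time. We therefore start trees at several past times and stop every branch that becomes too fine. One of these trees will reach the right accuracy, along the true trajectory, at the right time.

**Theorem 2.** Let Assumption 2 hold and let $d>d_g(\rho)$. Then there is a list generator with exponent $d$. Its constant $c_2$ and a radius $r_0>0$ depend only on $d$, $\rho$, the data of Definition 2, $L_g$, and the modulus of continuity of $\partial_zg$. The constant $c_1$ is a number depending on the same data, multiplied by the size $N_0$ of a set $\mathcal N\subseteq\mathbb X$ whose $r_0$-balls cover $\mathbb X$.

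*Proof.* By decreasing $d$, we may assume that $d<n+1$, that $d$ is not an integer, and that (6) holds. Put
$$k=\lfloor d\rfloor,\qquad\Lambda=\max\{1,L_g/\rho\},\qquad a=2(k+4).$$
For an integer $m\ge1$, let $\varepsilon=c_0\mu^m$. Let $\tau_0$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\tau_0^{d-k}\Lambda^{mk}\le\varepsilon$, and let $\Theta=\{\tau_0,2\tau_0,4\tau_0,\dots,1\}$. Since $|\Theta|=O(m)$ and $\varepsilon$ decays exponentially, we can fix $m$ such that
$$5^k(2a)^d\varepsilon\le\frac1{2|\Theta|}. \tag{16}$$
In particular, $\varepsilon\le1$.

*Step 1: covering an ellipsoid.* For a matrix $H$ with left singular vectors $u_i$ and for $\tau\in\Theta$, define the grid
$$\Gamma(H,\tau)=\Big\{\tau\sum_{i\le k}n_iu_i:\ n_i\in\mathbb Z,\ |n_i|\le\alpha_i(H)/\tau\Big\}.$$
Rounding coordinates toward zero shows that each $H\zeta$ with $\|\zeta\|\le1$ lies within $(k\tau^2+\alpha_{k+1}(H)^2)^{1/2}$ of this grid. We call $\tau$ *admissible* for $H$ if
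$$|\Gamma(H,\tau)|\,(a\tau)^d\le\frac1{2|\Theta|}. \tag{17}$$
Admissibility implies $a\tau\le2^{-1/d}$.

Suppose $\|A\|\le\Lambda^m$ and $\omega_d(A)\le\varepsilon$. Then $\alpha_{k+1}(A)\le1$. Let $\tau(A)$ be the smallest element of $\Theta$ that is at least $\alpha_{k+1}(A)$. We claim:

> If $\|H-A\|\le\tau_0$, then $\tau=\tau(A)$ is admissible for $H$, and each $H\zeta$ with $\|\zeta\|\le1$ lies within $(k+2)\tau$ of $\Gamma(H,\tau)$.

Indeed, $\alpha_i(H)\le\alpha_i(A)+\tau$ for all $i$. This gives the distance bound, and also
$$|\Gamma(H,\tau)|\,\tau^d\le5^k\,\tau^{d-k}\prod_{i\le k}\max\{\tau,\alpha_i(A)\}.$$
If $\tau=\tau_0$, the right side is at most $5^k\tau_0^{d-k}\Lambda^{mk}\le5^k\varepsilon$. Otherwise $\tau<2\alpha_{k+1}(A)$, and the right side is at most $5^k2^d\omega_d(A)\le5^k2^d\varepsilon$. In both cases, (16) gives (17). Taking $A=H=0$ also shows that $a\tau_0\le2^{-1/d}$.

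*Step 2: linearization.* Let $G_t$ be the composition of the $m$ observer steps that start at time $t$, driven by the measured outputs. Let $G_t'$ be its Jacobian and $A_t=\rho^{-m}\Phi_{t,m}$. By (4),
$$\|x_{t+m}-G_t(x_t)\|\le\sum_{i=0}^{m-1}L_g^{m-1-i}\delta_{t+i}. \tag{18}$$
Suppose $\|z-x_t\|\le r_0$ and $\delta_t,\dots,\delta_{t+m-1}\le r_0$. During these $m$ steps, the observer started at $z$ stays within $(m+1)\max\{1,L_g\}^mr_0$ of the true state. By uniform continuity, we can therefore fix $r_0\in(0,\nu]$ such that these hypotheses imply
$$\|\rho^{-m}G_t'(z)-A_t\|\le\tau_0/2. \tag{19}$$
They also imply $\|A_t\|\le\Lambda^m$ and, by (6), $\omega_d(A_t)\le\varepsilon$. For $t<0$, these statements are trivial because $G_t$ is constant and $A_t=0$.

*Step 3: the list.* Given $j,K,q$, set
$$c_2=\frac{m\Lambda^m}{\rho^m\tau_0^2},\qquad r_*=\frac{m\Lambda^m}{\tau_0}\,q=\rho^m\tau_0c_2q,\qquad T=1+\lceil d\log_2K\rceil,$$
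and $t_l=j-lm$. A *node* is a triple $(l,z,r)$, consisting of a level, a center, and a size. It *covers* if $\|x_{t_l}-z\|\le r\rho^{-lm}$.

For each $l\in\mathbb I_{[1,T]}$, create roots of level $l$ and size
$$r_l=\min\{c_2Kq,\ r_0\rho^{lm}\}.$$
If $r_l=c_2Kq$, there is one root, with center $\hat x_{t_l}$. Otherwise, there is one root for each point of $\mathcal N$.

Expand every node $(l,z,r)$ with $l\ge1$ and $r\ge r_*$ as follows. Compute $H=\rho^{-m}G'_{t_l}(z)$. For every $\tau$ admissible for $H$ and every $p\in\Gamma(H,\tau)$, create the child
$$\Big(l-1,\ \ \Pi\big(G_{t_l}(z)+r\rho^{-(l-1)m}p\big),\ \ a\tau r\Big). \tag{20}$$
All nodes satisfy $r\rho^{-lm}\le r_0$. Let $Z_j(q)$ consist of $\mathcal N$ and the centers of all nodes of level zero.

*Step 4: counting.* By (17), the $d$-th powers of the sizes of the children of a node of size $r$ sum to at most $r^d/2$. The corresponding sum over all descendants of a root is therefore at most $(c_2Kq)^d$. Every descendant has size at least $\tau_0r_*\ge q$, so each root has at most $(c_2K)^d$ descendants. There are at most $TN_0$ roots, and each expansion takes $2m$ evaluations. Since $T\le(2+d)\log_2K$, property 1 of Definition 3 follows.

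*Step 5: accuracy.* Assume (9). If $r_0\le c_2q$, then $\mathcal N$ contains a point within $c_2q$ of $x_j$. So let $r_0>c_2q$.

For $l\ge1$, put $\tau_l=\tau(A_{t_l})$ if $\delta_i\le\nu$ for all $i\in\mathbb I_{[t_l,t_l+m-1]}$, and put $\tau_l=\tau_0$ otherwise. These numbers depend on the true trajectory, but not on any tree. Step 1 gives $\tau_0\le a\tau_l\le2^{-1/d}$. Define
$$S_l=r_l\prod_{i=2}^l(a\tau_i).$$
Since $\rho^m\le r_{l+1}/r_l\le1$, we have
$$\rho^m\tau_0\le S_{l+1}/S_l\le2^{-1/d}.$$
Moreover, $S_1\ge\rho^mc_2q\ge r_*$ and $S_T\le c_2Kq\,2^{-(T-1)/d}\le c_2q$. The first index $l^*$ with $S_{l^*}\le c_2q$ therefore satisfies
$$r_*\le S_{l^*}\le c_2q. \tag{21}$$

Some root of level $l^*$ covers, either by (9) or by the choice of $\mathcal N$. We show that a covering node $(l,z,r)$ with $l\ge1$ and $r\ge r_*$ has a covering child of size $a\tau_lr$.

For $i\in\mathbb I_{[t_l,t_l+m-1]}$, condition (9) gives $\delta_i\le q\rho^{-lm}\le r\rho^{-lm}\le r_0$. Hence $\tau_l=\tau(A_{t_l})$, and (19) holds on the segment from $z$ to $x_{t_l}$. Write $x_{t_l}=z+r\rho^{-lm}\zeta$ with $\|\zeta\|\le1$. Integrating the Jacobian along the segment gives
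$$G_{t_l}(x_{t_l})=G_{t_l}(z)+r\rho^{-(l-1)m}(H\zeta+\zeta'),\qquad\|\zeta'\|\le\tau_0.$$
By (18) and (9),
$$\|x_{t_{l-1}}-G_{t_l}(x_{t_l})\|\le m\Lambda^mq\rho^{-(l-1)m}\le\tau_0r\rho^{-(l-1)m}.$$
By Step 1, $\tau_l$ is admissible for $H$, and some $p\in\Gamma(H,\tau_l)$ lies within $(k+2)\tau_l$ of $H\zeta$. For this $p$, the argument of $\Pi$ in (20) lies within $(k+4)\tau_lr\rho^{-(l-1)m}$ of $x_{t_{l-1}}$. Projection at most doubles this distance, so the child covers.

Now follow these children from the covering root of level $l^*$. At all levels $l\ge1$, their sizes are at least $S_{l^*}\ge r_*$, so each of them is expanded. We arrive at a covering node of level zero and size $a\tau_1S_{l^*}\le c_2q$. This proves property 2. ∎

Combining the two theorems gives the main result.

**Corollary 1.** Let Assumptions 1 and 2 hold, let $\rho\in(\lambda,1)$, and let $d>d_g(\rho)$. Then the estimator of Definition 4 can be implemented so that it is RGES with rate $\rho$ and gain at most $c\kappa$, and each candidate solution takes at most
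$$c'M\kappa^d$$
evaluations. The constants $c,c'$ depend only on the data listed in Theorem 2. The state dimension enters only through $c'$, which is proportional to $N_0$.

*Proof.* Apply Theorems 1 and 2 with an exponent in $(d_g(\rho),d)$, and absorb the logarithms. ∎

The cover $\mathcal N$ is needed because (6) controls the observer only at small scales. It can be avoided under a global condition, similar to the squeezing property in [24].

**Proposition 1 (Unbounded state spaces).** Suppose there are an orthogonal projection $E$ of rank $k$ and numbers $\theta\in(0,\rho)$, $\beta\ge0$ with
$$\|g_t(z,y)-g_t(x,y)\|\le\theta\|z-x\|+\beta\|E(z-x)\| \tag{22}$$
for all $z\in\mathbb R^n$, $x\in\mathbb X$, $t$, and $y$. Choose $\bar\theta\in(\theta,\rho)$, and put $\Delta=\bar\theta-\theta$ and $b=(1+4\beta\sqrt k/\Delta)^k$. Then there is a list generator with
$$d=\frac{\log b}{\log(\rho/\bar\theta)},\qquad c_1=b\Big(1+\frac1{\log_2(\rho/\bar\theta)}\Big),\qquad c_2=\frac4\Delta.$$
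Assumption 2 is not required.

*Proof.* Let $\Gamma$ be the set of points in the range of $E$ whose coordinates, in a fixed orthonormal basis, are multiples of $\Delta/(2\beta\sqrt k)$ and lie in $[-1,1]$. If $\beta k=0$, take $\Gamma=\{0\}$. Then $|\Gamma|\le b$.

Set $T=\lceil\log K/\log(\rho/\bar\theta)\rceil$ and $R_i=2q\bar\theta^{\,i-j}/\Delta$. Start from $\hat x_{j-T}$. At each time $i<j$, replace every point $z$ by the points $g_i(z+R_ip,y_i)$ with $p\in\Gamma$. At time $j$, project all points onto $\mathbb X$. This produces at most $b^T\le bK^d$ points with at most $Tb^T$ evaluations.

Under (9), we have $e_{j-T}\le Kq\rho^{-T}\le R_{j-T}$ and $\delta_i\le\Delta R_i/2$. Suppose $\|x_i-z\|\le R_i$. Rounding the coordinates of $E(x_i-z)/R_i$ toward zero gives $p\in\Gamma$ with
$$\|x_i-z-R_ip\|\le R_i,\qquad\beta\|E(x_i-z-R_ip)\|\le\Delta R_i/2.$$
By (4) and (22), the corresponding successor lies within $(\theta+\Delta)R_i=R_{i+1}$ of $x_{i+1}$. By induction, some projected point lies within $2R_j=c_2q$ of $x_j$. ∎

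Condition (22) says that the observer would contract if $k$ additional linear measurements were available. For $k=0$, it gives $d=0$, and each list is a single restarted observer estimate as in [2].

**Remark 2 (Comparison with global optimization).** For a global minimizer of (8), the proof of Theorem 1 applies with $c_2=1$. Relative to that bound, the finite search loses the factor $c_2$ in the gain, and nothing in the rate or the horizon.

**Remark 3 (Other operations).** We count evaluations only. The scheme also uses projections onto $\mathbb X$, one singular value decomposition per expanded node, and, for each stage of the dynamic program, a number of distance computations that is quadratic in the list size. It stores $M+O(\log\kappa)$ past estimates and outputs. The constants in Theorem 2 can be large, and we have not optimized them.

## V. A Lower Bound for All Estimators

We now fix known time-invariant dynamics $f$ and vary the sensor. Let $f$ be Lipschitz on a compact set $\mathbb X$ with $f(\mathbb X)\subseteq\mathbb X$. After scaling, $\mathbb X\subseteq B(0,1)$.

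Let $\mathcal H(\kappa)$ be the class of smooth sensors $h_t:\mathbb R^n\to\mathbb R^{n+1}$ that satisfy Assumption 1 with $\lambda=\rho/2$ and condition number at most $\kappa$. An estimator knows $f$, $\mathbb X$, and the constants of Assumption 1, and may use unlimited arithmetic and randomness. It can access the sensor only by evaluating $h_t$ or its derivatives, at times and points of its choice. It has *budget* $N$ if it makes at most $N$ such evaluations per sample. In particular, it has no precomputed table of the sensor.

Let $\pi$ be a probability measure on $\mathbb X$ and let $\sigma\in(\rho,1]$. Suppose that
$$x_0\sim\pi\quad\Longrightarrow\quad\sigma^{-t}f^t(x_0)\sim\pi\qquad\text{for all }t\ge0. \tag{23}$$
Every invariant measure satisfies (23) with $\sigma=1$. The dimension of $\pi$ is
$$\dim\pi=\operatorname*{ess\,inf}_{x}\ \liminf_{r\to0}\frac{\log\pi(B(x,r))}{\log r}.$$

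**Theorem 3.** Let (23) hold, let $0<d_0<\dim\pi$, and let $A\ge1$. For all sufficiently large $\kappa$, no estimator with budget $N\le\kappa^{d_0}$ has the following property: for every sensor in $\mathcal H(\kappa)$, every disturbance-free trajectory, and every $t$, the bound $e_t\le\kappa^A\rho^te_0$ holds with probability at least $1/2$.

*Proof.* Choose $d_1$ and $\eta>0$ with $(1+\eta)d_0<d_1<\dim\pi$. Set
$$\varepsilon=\kappa^{-1/(1+\eta)},\qquad L=\max\{1,L_f\},\qquad P=\Big\lceil\frac{\eta\log(1/\varepsilon)}{2\log(L/\lambda)}\Big\rceil.$$
Let $T$ be the smallest integer with $2\kappa^A(\rho/\sigma)^T\le\varepsilon$. Let $\mathcal T$ consist of $T$ and the multiples of $P$ in $\mathbb I_{[0,T]}$. Both $P$ and $T$ are of order $\log\kappa$, so $|\mathcal T|$ is bounded as $\kappa\to\infty$.

*The sensors.* Draw $x_0^*\sim\pi$ and set $x_t^*=f^t(x^*_0)$. By (23), $\|x^*_t\|\le\sigma^t$ almost surely. Fix a smooth function $\psi$ supported in $B(0,1)$, with $\psi(0)=1$ and $\|\nabla\psi\|\le2$. Put $\psi_t(x)=\psi((x-x^*_t)/(\varepsilon\sigma^t))$ for $t\le T$, and $\psi_t=0$ for $t>T$. Define
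$$h_t(x)=\begin{cases}\big(x-\psi_t(x)x_t^*,\ \ \sigma^t\psi_t(x)\big)&\text{if }P\text{ divides }t,\\0&\text{otherwise.}\end{cases}$$
These maps are Lipschitz with $L_h=4/\varepsilon$. If $P$ divides $t$ and $h_t(x)=(y',y'')$, then $x=y'+y''\sigma^{-t}x_t^*$. At those times, therefore,
$$\|x-\tilde x\|\le\sqrt2\,\|h_t(x)-h_t(\tilde x)\|.$$

To verify (2), take two trajectories and times $s<t$. Let $j_0$ be the last multiple of $P$ below $t$, so that $t-j_0\le P$. If $j_0\ge s$, then
$$\|x_t-\tilde x_t\|\le\sqrt2L^P\|h_{j_0}(x_{j_0})-h_{j_0}(\tilde x_{j_0})\|+L^P\sum_{j=j_0}^{t-1}\|w_j-\tilde w_j\|.$$
If $j_0<s$, the same bound holds with first term $L^P\|x_s-\tilde x_s\|$ and with the sum starting at $s$. In both cases there are at most $P+1$ terms. By the Cauchy–Schwarz inequality, (2) holds with
$$C=\gamma_w=\gamma_y=\sqrt{2(P+1)}\,(L/\lambda)^P.$$
These constants do not depend on $x^*_0$. The condition number is $O(\sqrt P\,\varepsilon^{-1-\eta/2})$, which is at most $\varepsilon^{-1-\eta}=\kappa$ for large $\kappa$. Hence $h\in\mathcal H(\kappa)$.

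*The estimator.* Let $x^*$ be the true trajectory. Up to time $T$, the output is $(0,\sigma^t)$ at multiples of $P$ and zero otherwise. It does not depend on $x^*_0$.

Fix $\hat x_0$ and the random choices of the estimator. Consider the reference run that receives these outputs and whose evaluations are answered as if every $\psi_t$ were zero. Up to time $T$, it makes at most $N(T+1)$ evaluations and then produces an estimate. None of this depends on $x_0^*$.

The actual run agrees with the reference run unless the latter evaluates some $h_t$, with $t\in\mathcal T$, within $\varepsilon\sigma^t$ of $x^*_t$. If the runs agree, the required error bound forces the reference estimate at time $T$ to lie within $2\kappa^A\rho^T\le\varepsilon\sigma^T$ of $x_T^*$. Success thus implies one of at most $N(T+1)+1$ events of the form
$$\sigma^{-t}x_t^*\in B(\xi,\varepsilon),$$
where $t\in\mathcal T$ and $\xi$ are determined by the reference run.

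Let $\mathcal G=\{x:\pi(B(x,2\varepsilon))\le\varepsilon^{d_1}\}$. Since $d_1<\dim\pi$, we have $\pi(\mathcal G)\to1$ as $\kappa\to\infty$. For every $\xi$, we have $\pi(\mathcal G\cap B(\xi,\varepsilon))\le\varepsilon^{d_1}$, because this set is contained in the $2\varepsilon$-ball around any of its points. By (23), the probability of success is at most
$$|\mathcal T|\,(1-\pi(\mathcal G))+\big(N(T+1)+1\big)\varepsilon^{d_1}.$$
For $N\le\kappa^{d_0}$, this tends to zero. The bound is uniform in the random choices of the estimator. After averaging over them, some $x_0^*$ and its sensor give success probability below $1/2$ at time $T$. ∎

**Corollary 2.** In the setting of this section, let the model copy $g=f$ satisfy Assumption 2 and let (23) hold. Let $N(\kappa)$ be the smallest positive budget with which an estimator is RGES with rate $\rho$ and gain $\kappa^2$ for all sensors in $\mathcal H(\kappa)$. Then
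$$\dim\pi\le\liminf_{\kappa\to\infty}\frac{\log N(\kappa)}{\log\kappa}\le\limsup_{\kappa\to\infty}\frac{\log N(\kappa)}{\log\kappa}\le d_f(\rho).$$

*Proof.* The first inequality follows from Theorem 3 with $A=2$. For the last one, apply Corollary 1 with $\hat\xi=\tilde\xi$. For $g=f$, its constants do not depend on the sensor, and (7) gives $M=O(\log\kappa)$. ∎

## VI. Examples

*Improving on a stable observer.* Let $\mathbb X$ be the unit ball and let $f(x)=\sigma Ex$, where $E$ is an orthogonal projection of rank $k\ge1$ and $\sigma\in(\rho,1]$. Then $d_f(\rho)=k$. The uniform measure on the unit ball of the range of $E$ satisfies (23) and has dimension $k$. Corollary 2 gives
$$N(\kappa)=\kappa^{k+o(1)}\qquad\text{for every }n\ge k.$$
For $\sigma<1$, the model copy is itself RGES with rate $\sigma$ and needs one evaluation per sample. Its rate can thus be improved with a guarantee, but any improvement with gain polynomial in $\kappa$ costs at least $\kappa^{k-o(1)}$ evaluations in the worst case.

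*Fractional exponents.* Write any non-integer $d^*>1$ as $d^*=k+\log2/\log(1/\theta)$, with $k\ge1$ and $\theta\in(0,\frac12)$. We use the product of Smale's solenoid with an identity map. On $\mathbb C\times\mathbb C\times\mathbb R^{k-1}$, let
$$f(\zeta,z,\xi)=\big(\chi(\zeta)^2,\ \theta z+\chi(\zeta),\ \xi\big),$$
where $\chi$ is smooth, compactly supported, and equal to $\zeta/|\zeta|$ near the unit circle. The set $\mathbb X=\{|\zeta|=1,\ |z|\le2,\ \xi\in[-1,1]^{k-1}\}$ is forward invariant. Rescaling it into the unit ball changes neither Jacobians nor dimensions.

At points of $\mathbb X$, the Jacobian annihilates the radial direction of $\zeta$. A product of $m$ such Jacobians is the sum of $\operatorname{diag}(0,\theta^mI_2,I_{k-1})$ and a matrix of rank at most one and norm at most $2^{m+1}$. Hence $\alpha_1\le3\cdot2^m$, $\alpha_2,\dots,\alpha_k\le1$, and $\alpha_{k+1}\le\theta^m$. For $d\in(k,k+1)$, this gives $\omega_d\le3(2\theta^{d-k})^m$. For $\rho$ close to one, it follows that
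$$d_f(\rho)\le d^*\,\frac{\log(1/\theta)}{\log(\rho/\theta)}. \tag{24}$$

To construct $\pi$, draw $\zeta_0$ uniformly from the circle. Recursively, let $\zeta_{-i}$ be a uniformly chosen square root of $\zeta_{-i+1}$. Put $z=\sum_{i\ge1}\theta^{i-1}\zeta_{-i}$, and draw $\xi$ uniformly and independently. The law $\pi$ of $(\zeta_0,z,\xi)$ is invariant.

Given $\zeta_0$, two sequences that first differ at index $-i$ produce values of $z$ at distance at least $\theta^{i-1}(2-2\theta/(1-\theta))$. A disc of smaller diameter has conditional probability at most $2^{-i}$. Thus $\pi(B(x,r))\le cr^{d^*}$ for some constant $c$, and $\dim\pi\ge d^*$. By (24), both bounds in Corollary 2 tend to $d^*$ as $\rho\to1$.

*Unknown parameters.* Let $x=(\xi,\vartheta)$, where $\vartheta\in\mathbb R^k$ collects parameters that may enter nonlinearly. Suppose that an observer for known parameters satisfies
$$\|\bar g_t(\xi,\vartheta,y)-\bar g_t(\xi',\vartheta',y)\|\le\theta\|\xi-\xi'\|+\beta_0\|\vartheta-\vartheta'\|$$
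with $\theta<\rho$. The observer $g_t=(\bar g_t,\vartheta)$ never corrects the parameters. It nevertheless satisfies (22) with $\beta=\beta_0+1$.

If the augmented system satisfies Assumption 1, then Theorem 1 and Proposition 1 give RGES of states and parameters. The bound on the number of evaluations does not involve the dimension of $\xi$. Under Assumption 2, the products of Jacobians are bounded and have $\alpha_{k+1}\le\theta^m$, so that
$$d_g(\rho)\le k\,\frac{\log(1/\theta)}{\log(\rho/\theta)}.$$
The supervisory observers in [11] guarantee convergence up to a margin, in continuous time and under a different excitation condition. Here a fixed budget gives exact exponential convergence in the absence of disturbances.

## VII. Conclusion

For exponentially detectable Lipschitz systems with additive disturbances, suboptimal MHE does not need a stable auxiliary observer. On a compact state space, any uniformly $C^1$ observer suffices, and its Lyapunov dimension bounds the exponent of the number of model evaluations per sample. A contracting observer is the case of dimension zero. Against worst-case black-box sensors, the dimension of an invariant measure bounds the exponent from below, and the examples show that the upper bound cannot be improved in general. The optimal exponent remains open for dynamics whose two dimensions differ.
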